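# Learning Finite Automata in Few Rounds of Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Angluin, Becerra-Bonache, Dediu and Reyzin, a teacher writes one of $q$ labels on each state of an automaton with $n$ states and $k$ input symbols. A query returns the output and the label of the state that a string reaches. We determine how many rounds of queries a learner needs when the labels are carefully chosen. For fixed $k,q\ge2$ and a sufficiently large polynomial number of queries per round, the worst-case number of rounds is $\Theta(n/\log n)$ if $q<k$, $\Theta(\sqrt{n/\log n})$ if $q=k$, and $\Theta(\log n)$ if $q>k$. The same threshold appears when queries are counted too. If $q\le k$, the number of rounds times the total number of queries is $\Omega(n^2/\log^2 n)$. If $q>k$, one scheme achieves both $O(\log n)$ rounds and $o(n^{3/2})$ queries.

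## 1 Introduction

A learner with many copies of an unknown machine can run many experiments at once. Its time is then governed by the number of rounds, that is, by how often it must wait for answers before choosing further experiments.

Finite automata resist this kind of parallelism. Balcázar, Díaz, Gavaldà and Watanabe [3] showed that learning them from membership and equivalence queries with polynomially many processors takes parallel time $\Theta(n/\log n)$. The difficulty is visible in a password machine, which accepts a single secret string. Even a learner that can recognize correct prefixes gains only about $\log n$ symbols from a polynomial batch of guesses.

Angluin, Becerra-Bonache, Dediu and Reyzin [2] introduced **label queries**, in which a teacher annotates the states before learning begins. They proved that $2^k$ carefully chosen labels permit learning with $O(kn^2)$ queries, and that $\Omega(n\log n)$ queries are necessary for fixed alphabets. They asked whether a constant number of labels can attain the lower bound. Their learner explores a spanning tree one level at a time, so it may take a linear number of rounds. Annotations from small alphabets have since been studied for identification in the limit [4]. We know of no earlier bounds on rounds of label queries.

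Can labels remove the need to explore sequentially? We show that this depends on whether there are fewer labels than input symbols, equally many, or more. For fixed alphabets and a sufficiently large polynomial query budget, the optimal numbers of rounds are respectively

$$\Theta(n/\log n),\qquad \Theta\bigl(\sqrt{n/\log n}\bigr),\qquad \Theta(\log n).$$

Binary inputs with binary labels fall in the middle case.

The reason is that the labels found in one round can describe where to look in the next. One label pays for $s=\log q/\log k$ input symbols, and exhaustive search adds about $\log n$ more. The yield of a round therefore follows the recurrence $\Delta\mapsto s\Delta+\Theta(\log n)$. In Section 3 we show that no scheme beats this recurrence on password machines, and that every automaton can be labeled to achieve it.

In Section 4 we count queries as well, again for fixed alphabets. When $q=k$, a fast scheme must spend nearly all the information in its labels on directions. Too little remains to expose well-hidden transitions, and we prove that rounds times queries is $\Omega(n^2/\log^2n)$. With one more label, $O(\log n)$ rounds and $o(n^{3/2})$ queries suffice. We do not settle the question of [2]. However, any scheme answering it with $q\le k$ labels must take $\Omega(n/\log^3 n)$ rounds.

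We use several established ideas. Identifying states by random signatures is due to Trakhtenbrot and Barzdin' [9] and is used in [6] and [2]. Learning from a complete set of access strings is due to Angluin [1], and we organize the tests in a classification tree as in [7]. We remove shared randomness by Newman's method [8]. Replacing advice by a random guess is a standard device in lower bounds; see, for example, [5].

## 2 Preliminaries

An automaton $M$ has a start state, an input alphabet $X$ of size $k\ge2$, deterministic transitions, and an output at each state. We write $pz$ for the state reached from $p$ on the string $z$. An **access string** for a state leads to it from the start state. A string $z$ **distinguishes** $p$ and $p'$ if $pz$ and $p'z$ have different outputs. The automaton is **minimal** if all states are reachable and every two are distinguished by some string.

A **labeling** $\ell$ maps the states to $L=\mathbb Z_q$, where $q\ge2$. A **label query** with $w$ returns the output and the label of the state reached by $w$. The **$d$-signature** of $p$ lists the outputs and labels of the states $pz$ with $|z|\le d$. There are fewer than $2k^d$ such strings $z$. Logarithms have base 2 unless indicated, and throughout
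$$s=\frac{\log q}{\log k}.$$

For distinct states $p,p'$ of a minimal automaton, fix a shortest distinguishing string $z(p,p')$. If its length exceeds $d$, let $F_d(p,p')$ be the graph with edges $\{pu,p'u\}$, where $u$ ranges over the prefixes of $z(p,p')$ of length at most $d$. We need the following form of the signature bound of [9].

**Lemma 1.** *The graph $F_d(p,p')$, when defined, is a forest with $d+1$ edges. Under independent uniform labels, two distinct states of a minimal automaton have the same $d$-signature with probability at most $q^{-(d+1)}$.*

*Proof.* The shortest string distinguishing $pu$ from $p'u$ has length $|z(p,p')|-|u|$. Call this the weight of the edge. The weights are distinct, so the edges are distinct. Suppose there is a cycle, and let $j$ be its least weight. Each other edge of the cycle joins states whose outputs agree on all strings of length at most $j$. By transitivity, so does the edge of weight $j$, a contradiction.

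If $|z(p,p')|\le d$, the signatures differ. Otherwise, equal signatures require equal labels at the two ends of every edge of the forest, which has probability $q^{-(d+1)}$. $\square$

### 2.1 Schemes and Rounds

A **scheme for $n$ states** consists of a teacher and a learner. The teacher assigns a labeling to every automaton with at most $n$ states, and may not otherwise change the automaton. The learner knows $n$, $X$, $L$ and the teacher's strategy. In each **round** it submits a batch of label queries and receives their answers. It must finish with an automaton having the same output behavior as the target. We do not restrict computation or the length of queries.

Our upper bounds are deterministic. In proving them we assume that the target is minimal, since the teacher can label the minimal automaton and copy each label to all equivalent states.

Our lower bounds use acceptors with exactly $n$ states. They hold even if teacher and learner share random bits and need only succeed with probability $1/2$ on each target. For any distribution on targets, those bits can be fixed so that the scheme still succeeds with probability at least $1/2$.

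## 3 Learning in Rounds

Define $\Phi(0)=0$ and $\Phi(t)=s\Phi(t-1)+t$. Equivalently,
$$\Phi(r)=\sum_{t=1}^r\bigl(1+s+\dots+s^{t-1}\bigr).$$
We begin with a lower bound that holds for every labeling strategy.

**Theorem 1.** *If a scheme for $n\ge3$ states uses at most $r$ rounds of at most $B\ge1$ queries each, then*
$$n\le\bigl(\log_k(Bn)+4\bigr)\,\Phi(r+1).$$

*Proof.* Let $m=n-2$ and choose $w\in X^m$ uniformly. The password machine for $w$ has states $p_0,\dots,p_m$ and a sink. The symbol $w_{i+1}$ leads from $p_i$ to $p_{i+1}$, all other transitions lead to the sink, and only $p_m$ accepts. Fix the random bits of the scheme. Add a round $r+1$ in which the learner queries a shortest string accepted by its hypothesis, if there is one.

Let $x_t$ be the largest index $i$ such that some query in the first $t$ rounds visits $p_i$, with $x_0=0$. The answers in these rounds are determined by $w_1\cdots w_{x_t}$ and the labels of the sink and $p_0,\dots,p_{x_t}$. Let $y_t=x_t+2$ count these labels for $t\ge1$, and put $y_0=0$.

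A *hint* for round $t$ either says that $x_t=x_{t-1}$, or gives $x_t$ and the position in the batch of a query that visits $p_{x_t}$. There are at most $1+Bm\le Bn$ hints. Given the first $t$ hints and the first $y_{t-1}$ labels, we can replay the learner and recover $w_1\cdots w_{x_t}$. Hence passwords with $y_{t-1}\le a$ give rise to at most $(Bn)^tq^a$ different prefixes $w_1\cdots w_{x_t}$.

Put $b=\log_k(Bn)+4$ and $a_t=b\Phi(t)$, so that $a_t=sa_{t-1}+tb$. A fixed string of length greater than $a_t-2$ is a prefix of $w$ with probability at most $k^{2-a_t}$. Therefore
$$\Pr[\,y_{t-1}\le a_{t-1}\text{ and }y_t>a_t\,]\le (Bn)^tq^{a_{t-1}}k^{2-a_t}=k^{2-4t}.$$
These bounds sum to at most $4/15<1/2$. Thus for some password the learner succeeds and $y_t\le a_t$ for all $t$. Success gives $y_{r+1}=n$. $\square$

The argument applies to two neighboring models.

**Proposition 1.** *(a) Suppose the batches may also contain equivalence queries, each answered with the first counterexample in length-lexicographic order. Then Theorem 1 holds with 5 in place of 4.*

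*(b) If the labels are independent and uniform, then $n\le(\log_k(Bn)+4)(r+1)$ for every $q$.*

*Proof.* For (a), make all of $p_0,\dots,p_m$ accepting, and let the added last query be the accepted string of length $m$. A hypothesis that rejects the empty string receives that string as its counterexample. For any other hypothesis, let $u$ be the longest string of length at most $m$ such that the accepted strings of length at most $|u|$ are exactly the prefixes of $u$.

Let $x$ be the length of the longest common prefix of $u$ and $w$. If $x<m$, the first counterexample has length $x+1$ and is determined by $w_1\cdots w_{x+1}$. If $x=m$, the answer is determined by $w=u$. We count the query as visiting $p_{\min(x+1,m)}$ and allow each hint one extra symbol. There are now at most $Bnk$ hints, and the proof is otherwise unchanged.

For (b), fix the labels together with the other random bits. The factor $q^a$ disappears, so we may take $a_t=tb$. $\square$

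### 3.1 Labels That Give Directions

We now match Theorem 1 for all automata. A spanning tree costs more to describe than a path with the same number of states, and at $q=k$ there is no capacity to spare. The remedy is to leave the end of each branch undescribed. Exhaustive search finds those states, and their labels pay for the branching.

**Theorem 2.** *Let $n\ge2$, and let $b$ and $r$ be positive integers with $n\le b\,\Phi(r)$. There is a scheme for $n$ states using at most $r$ rounds, each of*
$$O\bigl(k^{b+7}\,n^{6+2/s}\log n\bigr)$$
*queries. The implied constant is absolute.*

*Proof.* Put $g=\lceil\log_k n\rceil$, $h=b+4g+1$ and $d=\lfloor2\log_q n\rfloor$. We first define a plan of exploration that depends only on the transitions of $M$. We then encode the plan in the labels.

*The plan.* States are found in generations. Let $S$ be the ordered list of states found so far, each with an access string. Initially $S$ contains only the start state. Let $\Delta_t$ be the size of generation $t$, with $\Delta_0=0$.

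To form generation $t$, choose a forest of transitions rooted at $S$ that contains all other states. Call a state outside $S$ *deep* if it has a descendant $h$ steps below it. We will choose a set $D$ of deep states, each with its parent in $S\cup D$. Let $v$ be the number of leaves of $D$, meaning members with no child in $D$.

Access strings for $D$ can be described by $|D|+2gv$ symbols of $X$, used as digits in base $k$. For each leaf in turn, describe the part of the path to it that is not yet listed. This takes $g$ symbols for the index of the listed state where the part starts, $g$ symbols for its length, and then its input symbols. Unused space is filled with zeros. A zero length or the end of the space terminates the description.

The space available is $c=\lfloor s\Delta_{t-1}\rfloor$ symbols. Starting from the empty set, add deep states to $D$ one at a time, parents first. Stop when none remain or when the next would make the description longer than $c$.

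Now scan, in a fixed order, all strings $uz$ with $u$ an access string for $S\cup D$ and $|z|\le h$. Generation $t$ consists of the states outside $S$ that these strings reach. They are appended to $S$ in order of first appearance, each with the first string that reaches it.

If $D$ contains all deep states, then every state is within $h$ steps of $S\cup D$, and the plan is finished. Otherwise $|D|+2gv\ge c-2g$, because adding a state costs at most $2g+1$ symbols. Below each leaf of $D$ lies a path of $h$ further states. These paths are disjoint from one another and from $D$, and the scan finds all of them. If $D$ is empty, the existence of a deep state still provides $h$ new states. Thus
$$\Delta_t\ge|D|+h\max(v,1)\ge c-4g+h\ge s\Delta_{t-1}+b.$$
If the plan did not finish within $r$ generations, it would find at least $1+b\Phi(r)>n$ states. So it finishes.

*The labels.* Since $k^{\lfloor s\Delta_t\rfloor}\le q^{\Delta_t}$, the description used for generation $t+1$ can be written as $\Delta_t$ digits in base $q$. Assign these digits in order to the states of generation $t$, and assign 0 to any state left over. Given a *pad* $\pi\in\mathbb Z_q^n$, label the $i$th state found with its digit plus $\pi_i$.

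Call the pad *good* for $M$ if all states then have different $d$-signatures. The plan does not depend on the pad, so a uniform pad gives independent uniform labels. Since $q^{d+1}>n^2$, Lemma 1 shows that it is good with probability greater than $1/2$.

Up to renaming states and outputs, there are at most $n^{(k+2)n}$ targets. Hence a table of
$$K=\lceil(k+2)n\log n\rceil+n$$
independent uniform pads contains a good pad for every target with probability at least $1-2^{-n}$. Fix such a table as part of the scheme. The teacher uses a good pad from it.

*The learner.* The learner makes $K$ simultaneous runs, one for each pad. In round $t$, a run subtracts its pad from the labels of the previous generation and decodes the description. It ignores instructions that are invalid or would give it more than $n$ access strings. It queries every extension of its access strings by at most $h+1+d$ symbols. It then performs the scan, with "new signature" in place of "new state."

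The run also knows the signatures of all one-symbol extensions of the access strings it has kept. If none of these is new, it outputs the automaton that they define.

Signatures identify states under the teacher's labeling, so any run that produces an output is correct. The run with the teacher's pad follows the plan and finishes within $r$ rounds. The number of queries in a round is at most
$$2Kn\,k^{h+1+d}\le 2Kn\,k^{b+2}(kn)^4n^{2/s},$$
as claimed. $\square$

Theorems 1 and 2 differ by one round and, for fixed $k$, by a polynomial factor in the batch size.

**Corollary 1.** *Fix $k,q\ge2$ and $c>6+2/s$. Suppose $B\ge n^c$ and $x=n/\log_kB$ tends to infinity. The least number $R$ of rounds in a scheme with $B$ queries per round satisfies*
$$R=\begin{cases}\Theta(x)&\text{if }q<k,\\ \Theta(\sqrt x)&\text{if }q=k,\\ \Theta(\log x)&\text{if }q>k.\end{cases}$$
*If also $\log B/\log n\to\infty$, then $R$ is asymptotic to $(1-s)x$, $\sqrt{2x}$ and $\log x/\log s$, respectively.*

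*Proof.* As $r\to\infty$, we have $\Phi(r)\sim r/(1-s)$ for $s<1$, $\Phi(r)=r(r+1)/2$ for $s=1$, and $\Phi(r)=\Theta(s^r)$ for $s>1$. Theorem 2 applies with
$$b=\log_kB-(6+2/s)\log_kn-O(\log\log n).$$
Both this value and the coefficient in Theorem 1 are $\Theta(\log B)$. Under the additional assumption, both are $(1+o(1))\log_kB$. $\square$

The two theorems also allow $q$ to grow. For example, with $k$ fixed, $q=n$ and $B=n^7$, they give $\Theta(\log n/\log\log n)$ rounds. By Proposition 1(b), the same number of random labels requires $\Omega(n/\log n)$.

## 4 Counting Both Rounds and Queries

The batches in Theorem 2 are large. In this section we fix $k$ and $q$ and ask whether a scheme can be economical in rounds and queries at once.

### 4.1 At Most as Many Labels as Input Symbols

**Theorem 3.** *Fix $2\le q\le k$. If a scheme for $n$ states uses at most $r$ rounds and at most $N$ queries in total, then*
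$$rN=\Omega\bigl(n^2/\log^2n\bigr).$$

We add backward transitions to a password machine. Some of them lead to stretches of states that are labeled like the sink, and finding these transitions requires search.

*Proof.* It suffices to treat $q=k$, large $n$ and $N\le n^2$. Let $m=n-2$. An answer has at most $2k\le k^2$ values, and the learner must tell apart at least half of the $k^m$ password machines. Hence $N\ge n/3$.

Let $T=k^\lambda$ be the least power of $k$ with $T\ge150N/n$, and put
$$W=\left\lfloor\frac{m}{4\lambda}\right\rfloor,\qquad \nu=\left\lfloor\frac{W}{16T^2}\right\rfloor.$$
Then $T=\Theta(N/n)$ and $W=\Omega(n/\log n)$, so it is enough to prove
$$r=\Omega\left(\frac{W}{T\log n}\right).\tag{1}$$
If $\nu<3$, then $W/T=O(\sqrt n)$, and (1) follows from the bound $r=\Omega(\sqrt{n/\log n})$ given by Theorem 1. If $r+1>W/(4T)$, then (1) is immediate. So assume $\nu\ge3$ and $r+1\le W/(4T)$.

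*The machines.* Start with the password machine for $w\in X^m$. For $0\le j<W$, *window* $j$ consists of the states $p_{j\lambda},\dots,p_{j\lambda+\lambda-1}$. Its *word* is $w_{j\lambda+1}\cdots w_{j\lambda+\lambda}$. Let $\mu=\lceil m/2\rceil$, and call $p_\mu,\dots,p_{m-1}$ the *sources*.

Given an injection $f$ from windows to sources, redirect all wrong symbols at $f(j)$ to the first state of window $j$. Call these transitions *jumps*, and call the resulting machine $M(w,f)$. Its language determines both $w$ and $f$. Indeed, $w$ is the unique shortest accepted string, and the states $p_i$ have different distances to acceptance.

Call $w$ *balanced* if every string of length $\lambda$ is the word of at least $W/(2T)$ windows. By the Chernoff bound, a uniform $w$ is unbalanced with probability at most $Te^{-W/(8T)}$. This is $o(1)$ because $T\le\sqrt W$.

Choose $w$ and $f$ uniformly and fix the random bits of the scheme. Now replace the teacher's labeling by an independent uniform labeling $\ell$. It equals the teacher's choice with probability $k^{-n}$, so
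$$\Pr_{w,f,\ell}[\,w\text{ is balanced and the learner succeeds}\,]\ge k^{-n}/4.\tag{2}$$

*Hints.* Add round $r+1$ and define $x_t$ as in Theorem 1. Queries may now loop and may be very long. We check that short hints still suffice.

Suppose a query $z$ visits $p_x$. Its first $\min(x,\mu)$ symbols agree with $w$. If $x>\mu$, then $w_{\mu+1}\cdots w_x$ is the substring that $z$ reads just before its first visit to $p_x$. Consecutive jumps are more than $m/4$ steps apart, so a walk of length $x-\mu\le m/2$ has at most two jumps. If it avoids the sink, it is determined by its first state and by the time and symbol of each jump. There are thus at most $n(kn)^2$ such walks. List the distinct substrings of $z$ of length $x-\mu$ in order of first occurrence. The desired one is among the first $n(kn)^2$.

The hint for round $t$ consists of $x_t$ and, when needed, the position of a query and a position in this list. There are at most $n\cdot N\cdot n(kn)^2\le n^7$ hints.

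Fix a sequence $H$ of hints with $0=x_0\le x_1\le\dots\le x_{r+1}=m$. For any $f$ and $\ell$, define a string $w_H(f,\ell)$ by replaying the learner. In round $t$, use the hint to copy the symbols in positions $x_{t-1}+1,\dots,x_t$ from the batch. If the hint is meaningless, use a fixed symbol. Then answer the batch, treating every symbol read at $p_{x_t}$ as wrong. This construction has three properties.

1. If the learner succeeds on $M(w,f)$ with labeling $\ell$ and hints $H$, then $w=w_H(f,\ell)$.
2. The first $x_t$ symbols of $w_H(f,\ell)$ depend only on $f$ and the labels of the sink and $p_0,\dots,p_{x_{t-1}}$.
3. The first $\mu$ symbols do not depend on $f$, because they are fixed before any query that visits a source is answered.

Let $E_H$ be the event, over $f$ and $\ell$, that $w_H(f,\ell)$ is balanced and the learner succeeds with hints $H$ on $M(w_H(f,\ell),f)$ labeled by $\ell$. By property 1, the probability in (2) is at most $k^{-m}\sum_H\Pr[E_H]$. Lemmas 2 and 3 below give $\Pr[E_H]\le2e^{-\nu T/4}$. Therefore
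$$\frac1{4k^2}\le 2n^{7(r+1)}e^{-\nu T/4}.$$
Since $\nu T\ge W/(32T)$ and $W/T\to\infty$, this proves (1). $\square$

It remains to prove the two lemmas. We keep the notation and assumptions above, fix $H$, and take the words of the windows from $w_H(f,\ell)$. A window is **blank** if all its states have the label of the sink. The labeling is **rich** if at least $\lceil T/2\rceil$ strings are each the word of at least $\nu$ blank windows. By property 3, richness depends only on $\ell$.

**Lemma 2.** *The probability that $w_H(f,\ell)$ is balanced and $\ell$ is not rich is at most $e^{-\nu T/4}$.*

*Proof.* Call a window *fresh* if it contains none of $p_{x_0},\dots,p_{x_r}$. At most $r+1$ windows are not fresh. Reveal $f$, then the label of the sink, and then the labels of $p_0,p_1,\dots$ in order. By property 2, the word of a fresh window is determined before any of its labels is revealed. Given the past, the window is blank with probability $k^{-\lambda}=1/T$.

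For each string $u\in X^\lambda$, regard the first $4T\nu$ fresh windows with word $u$ as trials. Add independent dummy trials if there are too few. Each trial is assigned to its string before its outcome is revealed, so all outcomes are independent, with success probability $1/T$. If the password is balanced, no dummies are needed, because
$$W/(2T)-(r+1)\ge W/(4T)\ge4T\nu.$$

By the Chernoff bound, a given string has fewer than $\nu$ successes with probability at most $e^{-\nu}$. This happens for at least $T/2$ strings with probability at most $2^Te^{-\nu T/2}$, which is at most $e^{-\nu T/4}$ since $\nu\ge3$. $\square$

**Lemma 3.** *For every rich $\ell$, the probability of $E_H$ over $f$ is at most $e^{-\nu T/2}$.*

*Proof.* Choose a set $G$ of $g=\nu\lceil T/2\rceil$ blank windows, with $\nu$ windows for each of $\lceil T/2\rceil$ words. Fix $f$ outside $G$. There are at least $(\lfloor m/2\rfloor-W)^g\ge(n/5)^g$ equally likely completions of $f$. We give each completion for which $E_H$ holds a short certificate that determines it.

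Replay the learner using $\ell$, $H$ and the part of $f$ known so far. The hints supply the password symbols needed in each round. A *check* occurs when a query reads a wrong symbol at a source not yet known to be in the image of $f$. The check is a *hit* if that source is $f(j)$ for some $j\in G$ and the next $\lambda$ symbols of the query spell the word of window $j$.

If a check is not a hit, the query ends in the sink or inside a blank window. In both cases its answer is that of the sink. If it is a hit, the query shows the word of window $j$, so one of $\nu$ values identifies $j$. We record $f(j)$ and continue with the query.

Each query has at most one check that is not a hit, and there are at most $g$ hits. As $g\le W\le N$, there are at most $2N$ checks. The certificate lists which checks are hits and gives the value identifying each. It determines all the answers, hence the learner's output, and hence $f$. The number of certificates is at most
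$$\sum_{i\le g}\binom{2N}{i}\nu^i\le\left(\frac{2eN\nu}{g}\right)^g\le\left(\frac{4eN}{T}\right)^g.$$
The probability of $E_H$ is therefore at most $(20eN/(nT))^g\le e^{-g}$, using $T\ge150N/n$. $\square$

In particular, when $q=k$, a scheme with $O(\sqrt{n/\log n})$ rounds needs $\Omega((n/\log n)^{3/2})$ queries. We leave open whether $n^{3/2+o(1)}$ queries suffice for this number of rounds.

### 4.2 More Labels than Input Symbols

One additional label removes the obstruction. For fixed $k$, the next result improves the $O(kn^2)$ bound of [2, Theorem 1] while using only $k+1$ labels and the optimal order of rounds.

**Theorem 4.** *Fix $q>k\ge2$. There is a scheme for $n$ states with $O(\log n)$ rounds and*
$$O\bigl(n^{1+1/(1+s)}\log^3n\bigr)=o(n^{3/2})$$
*queries in total.*

*Proof.* We may assume that $n$ is large. Since $q>k$, there is a constant $h$ such that $\alpha=2+\lceil\log(hk^h)\rceil$ satisfies $2^{\alpha+2}\le q^h$.

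*Describing access strings.* The teacher lists states in *blocks* and writes a stream of bits. Block 0 contains only the start state, and a cursor initially points to it. The following step is repeated.

- Suppose some state in the cursor's block has a string of length $h$ that leads through $h$ distinct unlisted states. These states become a new block. The teacher writes 1, followed by $\alpha-2$ bits giving the state's position in its block and the string.
- Otherwise the teacher writes 0 and advances the cursor. The process ends when the cursor passes the last block.

Suppose $J$ blocks are created after block 0. The first $j$ of them are described within the first $\alpha j$ bits, and the whole stream has $\alpha J+1$ bits. Every state is within $h-1$ steps of a listed state, since otherwise a shortest path to it would have supplied another block.

Let $U$ consist of all extensions of the listed access strings by at most $h-1$ symbols. Then $U$ reaches every state. The set $I=U\cup UX$ has size $O(n)$.

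*The labels.* We use a table of $K$ pads, with $K$ as in Theorem 2, and put $\sigma=\lceil\log K\rceil$. The states in blocks $0,\dots,\sigma$ are *reserved*. There are at most $\rho=1+h\sigma$ of them.

Put $D=\rho+\lceil3\log_qn\rceil=O(\log n)$. Let $E$ contain the empty string and all prefixes of length at most $D$ of the strings $z(p,p')$, for distinct reserved $p,p'$. Then $|E|=O(\log^3n)$, and $E$ has a description of fixed length $O(\log^3n)$. A *side stream* contains the $\sigma$-bit index of a pad, followed by this description.

Each block after block 0 holds the next $\alpha+1$ bits of the main stream and the next bit of the side stream, written as $h$ digits in base $q$. Exhausted streams are filled with zeros, and all other states receive the digit 0. Number the states with the listed ones first, in order. A reserved state is labeled with its digit. Any other state is labeled with its digit plus the corresponding entry of the pad.

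*Choosing the pad.* Fix an index and let its pad be uniform. The reserved labels are then fixed, and the others are independent and uniform. A forest with $D+1$ edges has equal labels at the two ends of every edge with probability at most $q^{-(D+1-\rho)}\le n^{-3}$. By Lemma 1, the following holds with probability at least $1-1/n$.

**(A)** Every two distinct states $p,p'$ give different answers on some prefix of $z(p,p')$ of length at most $D$.

In particular, (A) implies that $E$ separates all reserved states.

Let $d=\lceil\log_{kq}n\rceil$. Call distinct states $p,p'$ *close* if $F_d(p,p')$ is defined, none of its components contains two reserved states, and each of its edges has equal labels at its ends. The first two conditions do not depend on the pad. When they hold, the third has probability $q^{-(d+1)}$. By Markov's inequality, the following holds with probability at least $3/4$.

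**(B)** There are at most $4|I|nq^{-d}$ pairs $(u,p)$ such that $u\in I$ reaches a state close to $p$.

Thus each pad satisfies (A) and (B) with probability at least $1/2$. As in Theorem 2, one table provides such a pad for every target, and the teacher uses that pad.

Under (A), distinct states that agree on all the tests $X^{\le d}E$ are close. Indeed, their forest is defined, and every edge of it joins states that agree on $E$. So the ends of each edge have equal labels, and no component can contain two reserved states.

*Reading the streams.* Suppose for now that the learner knows the first $\alpha^2$ bits of the main stream. These describe the first $\min(\alpha,J)$ blocks. The labels of $j\ge\alpha$ blocks describe the first $\min(J,\lfloor(1+1/\alpha)j\rfloor)$ blocks. The index of the pad is available by the time any padded label must be decoded. Hence $O(\log n)$ rounds and $O(n)$ queries reveal $U$ and $E$.

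If $J$ is too small to hold the side stream, the target has only $O(\log^3n)$ states. In that case the learner lets $E$ contain just the empty string.

*Identifying the states.* The learner applies the tests $X^{\le d}E$ to every member of $I$, and partitions $I$ into classes by the answers. It stores the classes as the leaves of a tree with one test at each internal node. Any $j$ classes are separated by the at most $j-1$ tests where their paths branch. Strings that reach the same state always remain in the same class.

The learner then performs $D$ rounds of refinement, treating all classes in parallel. In a class $C$, it groups the members $u\in U$ according to the classes of their successors $ua$, for $a\in X$. Suppose there are $j$ groups. For each $a$, it takes at most $j-1$ tests $e$ that separate the classes of the $a$-successors. It applies each resulting test $ae$ to all of $C$ and splits $C$ accordingly.

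This costs at most $k(j-1)$ queries per member of $C$, and splits $C$ into at least $j$ classes. Each member's class therefore loses at least $j-1$ states. Over all refinement rounds, a string costs at most $k$ times the number of other states in its initial class. By (B), the total is $O(n^2q^{-d})$. In the case of a small target it is $O(n\log^3n)$.

We claim that after $t$ refinement rounds, strings in one class reach states with the same $t$-signature. This holds for $t=0$. For the inductive step, replace two strings in one class by members of $U$ that reach the same states. These members were in the same group, so their successors have the same $(t-1)$-signatures, and the claim follows. By (A), the final classes are exactly the states. The classes of the strings $ua$ give the transitions.

Finally, the learner makes one run for each of the constantly many values of the first $\alpha^2$ bits. It abandons any run that meets an invalid instruction or exceeds the bounds for the correct run. Among the completed runs, it selects one whose set $U$ meets the most classes. Different classes contain different states, so this number is at most the size of the target, and the correct run attains it. In any run that attains it, each class is a single state, so the resulting automaton is correct.

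The total number of queries is
$$O\bigl(nk^d\log^3n+n^2q^{-d}\bigr)=O\bigl(n^{1+1/(1+s)}\log^3n\bigr).\qquad\square$$

We leave open whether, for some fixed $q>k$, a single scheme can achieve both $O(\log n)$ rounds and $O(n\log n)$ queries.
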